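# WHY THE GAINS FROM NOT RANDOMIZING ARE NP-HARD TO OBTAIN, AND WHAT EXPERIMENTERS CAN GUARANTEE INSTEAD

Claude

*Autonomous unpublished manuscript*

A Bayesian experimenter can lower her risk by optimizing the treatment assignment rather than randomizing it. We determine how much of this gain can be guaranteed in polynomial time. The model is that of Kasy (2013), with flat intercepts, uncorrelated priors of equal covariance for the two arms, homoskedastic noise, and linear estimators. Guarantees are asymptotic worst-case ratios to the optimal risk. The number of covariates may grow with the sample size $n$, and statements that a guarantee is best possible assume NP ≠ RP.

For Kasy's suggested prior, with any fixed explanatory power of covariates, no procedure has a better guarantee than complete randomization. It is NP-hard to distinguish samples where some assignment removes almost all risk due to covariates from samples where none removes more than a share $O(n^{-1/20})$ of it.

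We then allow any prior covariance that bounds the signal-to-noise ratio of every unit. For estimators with nonnegative weights, such as the difference in means, complete randomization again has the best guarantee. For the Bayes estimator one can do better. We give the best guarantee in closed form, together with a randomized design that attains it.

JEL Codes: C9, C11, C63

## 1. INTRODUCTION

Suppose that an experimenter has baseline covariates for $n$ units and a prior for their relation to outcomes. Kasy (2013, 2016) showed that she should choose the assignment of least Bayesian risk, which is in general not random. He derived this risk, suggested a default prior, and reported gains of up to 20% over randomization. To Rubin's (1978) argument that randomized designs are easy to calculate, he replied that modern computers make optimization practical as well.

There are $2^n$ assignments, however, and the search is carried out by heuristics. The comparison that matters to the experimenter is between randomization and the best procedure she can run. This paper makes that comparison in terms of worst-case guarantees.

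Let $R^2$ be the share of outcome variance that the prior attributes to covariates, and put $\lambda=R^2/(2(1-R^2))$. In suitable units no design has risk below 1, while complete randomization with the difference in means has risk $1+\lambda+O(1/n)$. Randomization is therefore always within a factor of about $1+\lambda$ of the optimum. We obtain three results, assuming NP ≠ RP for the negative ones.

First, under the suggested prior and with the Bayes estimator, no polynomial-time procedure guarantees a smaller factor. This holds for every fixed $R^2$, when the number of covariates is unrestricted.

Second, suppose the bound $\lambda$ applies to each unit's signal, and not only to the average. With the Bayes estimator one can then guarantee the smaller factor

$$\gamma(\lambda)=1+\lambda-(1+2\lambda)\Pr(\chi^2_1>t),\qquad\text{where }\ \Pr(\chi^2_3>t)=\frac{\lambda}{1+2\lambda}. \tag{1}$$

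The design solves a semidefinite program, draws a normal vector, and converts that vector into treatment probabilities.

Third, over all priors obeying this bound, the factor $\gamma(\lambda)$ cannot be improved. If the estimator may not use negative weights, the best factor is again $1+\lambda$.

Exact minimization of kernel imbalance is known to be NP-hard (see Kallus, 2018; Cytrynbaum, 2026). That fact leaves open whether nearly all of the gain is within reach. For a linear model with a constant treatment effect, Bhat et al. (2020) guarantee a fraction $2/\pi$ of the optimal precision. Our results show that with heterogeneous effects no constant factor works for all $R^2$. The main outside tool is the hardness of label cover, used as in Khot (2002), Guruswami et al. (2016) and Briët et al. (2017). Section 6.1 gives further comparisons.

Section 2 describes the mechanism informally, and section 3 states the setup. Section 4 proves hardness for the suggested prior. Section 5 constructs the new design, and section 6 proves the matching lower bounds. Section 7 concludes. Appendix A contains the label cover argument.

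We write $\mathbf 1$ for the vector of ones, $H=I-\mathbf 1\mathbf 1'/n$ for the centering matrix, and $E_n$ for the average over units. The symbols $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ denote the Euclidean, maximum and operator norms. The letters $g,g_1,g_2$ denote independent standard normal variables. Constants in $O(\cdot)$ may depend on $\lambda$.

## 2. MOTIVATING EXAMPLES

This section is informal, and the proofs do not rely on it.

Divide the sample into large strata of equal size. Suppose that, according to the prior, the deviations of units from their stratum's level sum to zero, as centered ranks within a classroom do. Splitting a stratum between the arms creates sampling error, while treating all or none of it does not. Suppose also that the stratum levels are very uncertain, except for the contrasts in some linear space $\mathcal U$.

Consider first the difference in means with arms of equal size. If a share $(1+y_S)/2$ of stratum $S$ is treated, the risk is

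$$1+\lambda\,E_n(1-y^2)+\text{a large penalty on the distance of } y \text{ from } \mathcal U .$$

Randomization gives $y\approx0$. To gain anything, we must find a vector in $\mathcal U$ that is far from zero and has all its entries in $[-1,1]$. It turns out that $\mathcal U$ can hide a vector of signs so well that an efficient procedure finds only vectors whose entries look normally distributed. Such vectors fit in $[-1,1]$ only if they are close to zero.

Consider next an estimator that may reweight observations. It can give the two arms of a stratum the weights $1+y_S$ and $1-y_S$ even when $|y_S|>1$, in which case one weight is negative. Under Neyman allocation the stratum then contributes

$$\max(1,y_S^2)+\lambda\,|1-y_S^2| .$$

Leaving $[-1,1]$ now has a moderate price, so that a normal vector is useful. Minimizing the expectation of this expression over the variance of $y_S$ gives $\gamma(\lambda)$.

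Finally, a few units with very large prior variance can make this price prohibitive. That is how the gain disappears in section 4.

## 3. THE SETUP

**Assumption 1 (Model)** *The sample size $n$ is even, and $Y_i^d=b_d+f_d(X_i)+\epsilon_i^d$ for $d=0,1$. The intercepts $b_d$ have flat priors. The two vectors $(f_d(X_i))_{i\le n}$ have mean zero, have the same covariance matrix $C$, and are uncorrelated with each other. The errors have mean zero and variance $\sigma^2>0$, and are uncorrelated across units and with $f_0,f_1$. Loss is squared error in estimating*

$$\beta=b_1-b_0+E_n[f_1(X)-f_0(X)].$$

A linear estimator has the form $\widehat\beta=\frac1n\sum_i(w_i^1-w_i^0)Y_i$, where $w_i^d=0$ unless $D_i=d$. Its error is free of the intercepts exactly when $E_nw^0=E_nw^1=1$. We call such weights *feasible* for the assignment $D$. Weights are thus feasible for some assignment if and only if both means equal 1 and $w_i^0w_i^1=0$ for all $i$.

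For feasible weights, the mean squared error is

$$\frac1{n^2}\sum_d\left[\sigma^2|w^d|^2+(w^d-\mathbf 1)'C(w^d-\mathbf 1)\right]=\frac{4\sigma^2}{n}\,Q(w), \tag{2}$$

where

$$Q(w)=\frac1{4n}\sum_d\left[|w^d|^2+2\,w^{d\prime}Kw^d\right],\qquad K=\frac{HCH}{2\sigma^2}.$$

We also use this formula for $Q$ when $w$ is not feasible.

**Definition 1 (Risk functions)** *Let $r(D)$ be the minimum of $Q$ over weights feasible for $D$, and $r^+(D)$ the minimum over nonnegative feasible weights. Let $r^{dm}(D)$ be the value of $Q$ for the difference in means. All three are infinite if an arm is empty.*

Up to the factor $4\sigma^2/n$, the function $r$ is the risk of the Bayes linear estimator in Kasy (2013, theorem 6 and equation (25)). The function $r^{dm}$ is the risk studied in his theorem 5.

**Proposition 1 (The range of possible gains)** *For every assignment, $1\le r\le r^+\le r^{dm}$. Under complete randomization with equal arms, $E\,r^{dm}(D)=1+\operatorname{tr}K/(n-1)$.*

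**Proof:** Feasible weights satisfy $|w^0|^2+|w^1|^2=|w^0+w^1|^2\ge4n$, so $Q\ge1$. With equal arms and $z=2D-\mathbf 1$, the difference in means has weights $\mathbf 1\pm z$, and so $Q=1+z'Kz/n$. Complete randomization has $Ezz'=nH/(n-1)$. □

**Definition 2 (Two classes of instances)** *Fix a rational $R^2\in(0,1)$ and let $\lambda=R^2/(2(1-R^2))$.*

1. Suggested prior (Kasy, 2013, section 6). *The input is a rational covariate matrix with any number of nonconstant columns. Each column is scaled to have variance 1. Then*
$$C_{ij}=\exp(-|X_i-X_j|^2/2),\qquad \sigma^2=\frac{1-R^2}{R^2}\cdot\frac{\operatorname{tr}(HC)}n .$$
*In particular, $\operatorname{tr}K/n=\lambda$.*
2. Bounded signal. *The input is any rational pair $(C,\sigma^2)$ such that $K_{ii}\le\lambda$ for all $i$.*

**Definition 3 (Guarantee)** *A procedure is a possibly randomized polynomial-time algorithm that returns an assignment $D$. Its guarantee, for a class of instances and the risk function $r$, is*

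$$\limsup_{n\to\infty}\ \sup_{\text{instances with } n \text{ units}}\ \frac{E\,r(D)}{\min r}.$$

*The same definition applies to $r^+$ and $r^{dm}$.*

By proposition 1, complete randomization has a guarantee of at most $1+\lambda$ in all these cases.

*Stratified priors*

Both hardness proofs use the following construction. Partition the units into strata of size at least $k$. For a stratum $S$, let $H_S$ be the orthogonal projection onto vectors that are supported on $S$ and sum to zero.

Within the space of vectors that are constant on strata, choose a subspace $\mathcal U$ orthogonal to $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto the stratum-constant vectors that are orthogonal to both $\mathcal U$ and $\mathbf 1$. Given $0\le\nu_S\le M$, set

$$K=\sum_S\nu_SH_S+M\,\Pi. \tag{3}$$

Define also

$$\ell_\nu(a,b)=\tfrac14(|a|+|b|)^2+\nu|ab|=\tfrac14(a^2+b^2)+(\tfrac12+\nu)|ab| .$$

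**Lemma 1 (Reduction to stratum means)** *The matrix (3) is positive semidefinite, vanishes on $\mathbf 1$ and on $\mathcal U$, and satisfies $\|K\|\le M$ and $|K_{ii}-\nu_S|\le M/k$ for $i\in S$.*

*For feasible $w$, let $W^d$ be the vector obtained by replacing each entry of $w^d$ by its stratum mean. Let $U^d$ be the projection of $W^d$ on $\mathcal U$. Then*

$$Q(w)\ \ge\ E_n\,\ell_{\nu_S}(W^0,W^1)+\frac M2\sum_dE_n(W^d-1-U^d)^2. \tag{4}$$

**Proof:** The projections in (3) have mutually orthogonal ranges. Also $(H_S)_{ii}=1-1/|S|$ and $0\le\Pi_{ii}\le1/|S|$ for $i\in S$. This gives the claims about $K$.

Since $\Pi w^d=W^d-\mathbf 1-U^d$, the term $M\Pi$ contributes the last sum in (4). Now fix a stratum, and let $a$ be its mean of $(w_i^0)^2+(w_i^1)^2$. Because $w_i^0w_i^1=0$, this is also the mean of $(|w_i^0|+|w_i^1|)^2$. Hence $a\ge(|W^0|+|W^1|)^2$. The remaining contribution of the stratum, per unit, is

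$$\tfrac14a+\tfrac12\nu_S\left[a-(W^0)^2-(W^1)^2\right]\ \ge\ \ell_{\nu_S}(W^0,W^1).\qquad\square$$

## 4. HARDNESS UNDER THE SUGGESTED PRIOR

**Theorem 1 (Almost all of the gain, or almost none)** *Under assumption 1 and the suggested prior, for any fixed rational $R^2\in(0,1)$, it is NP-hard to distinguish covariate matrices with*

$$\min r\le1+n^{-1/20}$$

*from covariate matrices with*

$$\min r\ge1+\lambda-n^{-1/20}.$$

*The matrices used have $n$ rows and $n-2$ columns.*

**Proof:** We reduce from the following problem, which is NP-complete by Schaefer (1978). Given a list of quadruples from $\{1,\dots,m\}$, let $\mathcal C\subset\mathbb R^m$ be the space of vectors that sum to zero on each quadruple. Decide whether $\mathcal C$ contains a vector of signs. If it does, we call the list solvable. By adding unused coordinates we may take $m$ large.

A sum of four signs is even. Consequently,

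$$\text{if some } c\in\mathcal C \text{ has } \big||c_v|-1\big|<\tfrac12 \text{ for all } v,\ \text{ then } \operatorname{sign}(c)\in\mathcal C. \tag{5}$$

We first build a stratified prior on $n$ units. We then reproduce it by covariates for $n+2$ units.

*Step 1: the prior.* Index the strata by $(v,x,\xi)$, where $v\le m$, $x\in\{\pm1\}$ and $\xi\in\{0,\pm1\}$.

- Strata with $\xi=0$ are *main* strata. They have size $m^{18}$ and $\nu_S=\lambda'$, where $\lambda'=\lambda+O(1/m)$ is the square of a rational number.
- Strata with $\xi=\pm1$ are *guard* strata. They have size $m^{13}$ and $\nu_S=m^4$.

Take $M=m^8$ and

$$\mathcal U=\{(v,x,\xi)\mapsto\alpha\xi+(1+m^2\xi)\,x\,c_v:\ \alpha\in\mathbb R,\ c\in\mathcal C\}.$$

Then $n=2m^{19}+4m^{14}$. Guards make up a share of at most $2m^{-5}$ of the sample, and each stratum has a share of at least $m^{-6}/3$. By lemma 1, $K_{ii}=\nu_S+O(m^{-5})$, and so $\operatorname{tr}K/n=\lambda+O(1/m)$.

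*Step 2: solvable lists.* Let $c\in\mathcal C$ be a vector of signs, and put

$$w^1=(1+m^2\xi)(1+xc_v),\qquad w^0=(1+m^2\xi)(1-xc_v). \tag{6}$$

The product of these weights is zero, and $w^d-\mathbf 1\in\mathcal U$. They are therefore feasible, with $Kw^d=0$. It follows that

$$Q(w)=E_n(1+m^2\xi)^2\le1+2/m.$$

*Step 3: unsolvable lists.* We show that $Q(w)\ge1+\lambda-O(1/m)$ for all feasible $w$. We may assume $Q(w)\le1+\lambda$. Let $(\alpha_d,c^d)$ be the coefficients of $U^d$.

By (4) and the lower bound on stratum shares,

$$W^d=1+U^d+O(1/m)\quad\text{in every stratum,}$$

and $|W^0W^1|=O(m^2)$ in every guard stratum. In a guard stratum, therefore, $\min_d|W^d|=O(m)$.

Put $p_d=(1+\alpha_d)/(1+m^2)$. At $\xi=1$ we have $1+U^d=(1+m^2)(p_d+xc_v^d)$. So for some $\eta=O(1/m)$,

$$\min_d|p_d+xc_v^d|\le\eta\qquad\text{for all } v \text{ and both } x.$$

For each $v$ and $x$, choose an arm that satisfies this inequality. There are two possibilities for a given $v$.

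(a) The same arm $d$ is chosen for both signs. Then $|p_d|\le\eta$ and $|c_v^d|\le\eta$.

(b) Different arms are chosen. Then $\big||c_v^d|-|p_d|\big|\le\eta$ for both $d$.

If both $|p_d|$ exceeded $2\eta$, then (b) would hold for every $v$, and (5) applied to $c^1/p_1$ would solve the list. Hence some $|p_d|\le2\eta$. In either case (a) or case (b), we obtain

$$\min_d|c_v^d|\le3\eta\qquad\text{for every } v. \tag{7}$$

In the main strata, $W^d=1+xc_v^d+O(1/m)$. Use the inequality $\ell_\nu(a,b)\ge a+b-1+\nu ab$ and average over $x$. By (7), the average of $\ell_{\lambda'}(W^0,W^1)$ over the two main strata of $v$ is at least

$$1+\lambda'-O(1/m)\,(1+|c_v^0|+|c_v^1|).$$

Since $E_n(W^d)^2\le4Q(w)$, the average of $|c_v^d|$ over $v$ is $O(1)$. The claim now follows from (4).

*Step 4: the covariates.* The matrix $\Phi=\sum_S\sqrt{\nu_S}H_S+m^4\Pi$ is rational and can be computed in polynomial time. It is symmetric, with $\Phi^2=K$ and $\Phi\mathbf 1=0$. Let the covariate matrix consist of $\Phi$ and the two additional rows $\pm m^{18}\mathbf 1'$.

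Column $j$ has mean zero and variance $(K_{jj}+2m^{36})/(n+2)$. Put $h=(n+2)/(2m^{36})$, so that $h\sim m^{-17}$ and $nh\sim2m^2$. Standardization multiplies column $j$ by $\sqrt{h_j}$, where $h_j=h(1+O(m^{-28}))$. The Gram matrix $G$ of the first $n$ standardized rows therefore satisfies

$$\|G/h-K\|=O(m^{-20}),\qquad\|G\|=O(m^{-9}).$$

For $i,j\le n$ we have $C_{ij}=e_ie_j\exp(G_{ij})$, where $e_i=\exp(-G_{ii}/2)$. Expand the exponential. The operator norm is submultiplicative for entrywise products, so this block of $C$ equals $ee'+G+O(\|G\|^2)$. All off-diagonal entries involving an additional unit are exponentially small in $m$. Thus, in operator norm,

$$C=\begin{pmatrix}ee'+hK&0\\0&I_2\end{pmatrix}+O(h/m). \tag{8}$$

Since $|e-\mathbf 1|^2=O(nh/m)$ and $K\mathbf 1=0$, centering (8) in the enlarged sample gives

$$\frac{\operatorname{tr}(HC)}{n+2}=h\,(\lambda+O(1/m)).$$

The calibration in definition 2 then yields $2\sigma^2=h(1+O(1/m))$.

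Let $\widetilde Q$ be the objective for the enlarged sample. Write its feasible weights as $(w^d,y^d)\in\mathbb R^n\times\mathbb R^2$, and suppose that their squared norms are $O(n)$. By (2) and (8),

$$\widetilde Q=(1+O(1/m))\,[\,Q(w)+T\,]+O(1/m), \tag{9}$$

where

$$T=\sum_d\left[\frac{|y^d|^2}{4n}+\frac{\big(e'(w^d-\mathbf 1)\big)^2+|y^d-\mathbf 1|^2}{2nh}\right]\ \ge0.$$

For an unsolvable list, suppose that $\widetilde Q\le1+\lambda$. Then the norm condition holds, and $E_nw^d=1+O(n^{-1/2})$. Step 3 applies to the rescaled weights $w^d/E_nw^d$. By (9), $\widetilde Q\ge1+\lambda-O(1/m)$.

For a solvable list, use the weights (6), and put one additional unit in each arm with weight 2. The vector $w^d-\mathbf 1$ sums to zero over the main units, and also over the guards. On each of these two sets,

$$e_i=\exp(-h\nu_S/2)+O(hm^{-5}),$$

and the leading term is constant. Hence $e'(w^d-\mathbf 1)=O(nhm^{-5})$ and $T=O(m^{-2})$. By (9), $\widetilde Q\le1+O(1/m)$.

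Finally, every error of order $1/m$ is smaller than $(n+2)^{-1/20}$ once $m$ is large. □

**Remark:** The second case of the theorem covers every linear estimator. In such a sample, no combination of a design and a linear estimator improves on complete randomization with the difference in means by more than $O(n^{-1/20})$.

## 5. A DESIGN FOR PRIORS WITH BOUNDED SIGNAL

The guards in section 4 have much larger prior variance than the other units. If such units are ruled out, one can guarantee more than $1+\lambda$.

Let $t$ and $\gamma=\gamma(\lambda)$ be as in (1). For $a,b\ge0$ define

$$\psi(a,b)=\tfrac12(a+b)+(\tfrac12+\lambda)\,E|a-bg^2| .$$

This function is convex and homogeneous of degree one. Moreover,

$$E\,\ell_\lambda(\mu-\sqrt b\,g,\ \mu+\sqrt b\,g)=\psi(\mu^2,b). \tag{10}$$

**Lemma 2 (Properties of the constant)** *We have $t>2$ and $\gamma\ge1+\lambda/2$. Furthermore:*

1. *$\psi(a,b)\ge\gamma a$ for all $a,b\ge0$.*
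2. *$\psi(a,b/t)\le\gamma b$ whenever $0\le a\le b$.*

**Proof:** Write

$$\psi(1,b)=1+\lambda-\lambda b+(1+2\lambda)\,E(bg^2-1)_+ .$$

The identity $E[g^2\,1(g^2>s)]=\Pr(\chi_3^2>s)$ shows that the derivative in $b$ vanishes at $b=1/t$, and that the value there is $\gamma$. Claim 1 follows by convexity and homogeneity.

Since $\Pr(\chi_3^2>t)<1/2<\Pr(\chi_3^2>2)$, we have $t>2$. The display then gives $\gamma\ge1+\lambda-\lambda/t\ge1+\lambda/2$.

For claim 2, convexity in $a$ reduces the question to the two endpoints. At $a=b$ there is equality. At $a=0$ the left side is $(1+\lambda)b/t$, which is at most $\gamma b$. □

**Suggested design**

1. Solve the convex program
$$r^{sdp}=\min_{\mu,\Sigma}\ \frac1n\left[\mu'K\mu+\operatorname{tr}(K\Sigma)+\operatorname{tr}\Sigma\right]$$
subject to $E_n\mu=1$, $\Sigma\succeq0$, $\Sigma\mathbf 1=0$, and $\Sigma_{ii}\ge\mu_i^2$ for all $i$.
2. Draw $B\sim N(0,\Sigma/t)$, and set $W^1=\mu+B$ and $W^0=\mu-B$.
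3. Given $B$, treat the units independently, unit $i$ with probability
$$\frac{|W_i^1|}{|W_i^0|+|W_i^1|}.$$
Use probability $1/2$ if the denominator is zero.
4. Carry out steps 2 and 3 independently $n$ times, and add one completely randomized assignment. Return the candidate with the smallest $r$.

The program in step 1 can be written as a semidefinite program. It has bounded level sets and the relatively interior point $(\mathbf 1,3H)$, so it can be solved to any inverse-polynomial accuracy in polynomial time. As is customary, we suppress this error and the finite precision of the normal draws. Neither affects a guarantee, because $r\ge1$.

**Theorem 2 (Guarantee of the design)** *Under assumption 1, if $K_{ii}\le\lambda$ for all $i$, the suggested design satisfies*

$$r^{sdp}\ \le\ \min r\ \le\ E\,r(D)\ \le\ \big(\gamma(\lambda)+O(n^{-1/4})\big)\,r^{sdp}.$$

**Proof:** Given feasible weights, let $\mu=(w^1+w^0)/2$, $y=(w^1-w^0)/2$ and $\Sigma=yy'$. Then $E_n\mu=1$, $E_ny=0$ and $y_i^2=\mu_i^2$. This pair is feasible for the program, with value $Q(w)$. Hence $r^{sdp}\le\min r\le1+2\lambda$, where the last step uses proposition 1. Also $r^{sdp}\ge1$, because $\operatorname{tr}\Sigma\ge|\mu|^2\ge n$.

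Now let $(\mu,\Sigma)$ be optimal, and consider one run of steps 2 and 3. Define

$$w_i^d=1(D_i=d)\,\operatorname{sign}(W_i^d)\,\big(|W_i^0|+|W_i^1|\big).$$

Given $B$, these weights are independent across units and have means $W_i^d$. They satisfy

$$\sum_d(w_i^d)^2=\big(|W_i^0|+|W_i^1|\big)^2,\qquad\sum_d\operatorname{Var}(w_i^d\mid B)=2|W_i^0W_i^1| .$$

Therefore

$$n\,E[Q(w)\mid B]=\mu'K\mu+B'KB+\sum_i\ell_{K_{ii}}(W_i^0,W_i^1).$$

By (10) and lemma 2, the $i$th term of the sum has expectation at most $\psi(\mu_i^2,\Sigma_{ii}/t)\le\gamma\Sigma_{ii}$. In addition, $E\,B'KB=\operatorname{tr}(K\Sigma)/t$ and $1/t\le1\le\gamma$. We conclude that

$$E\,Q(w)\le\gamma\,r^{sdp}. \tag{11}$$

It remains to normalize the weights. We have $E_nW^d=1$, so conditional independence gives

$$\sum_dE(E_nw^d-1)^2\le\frac1{n^2}\sum_dE|w^d|^2\le\frac4n\,E\,Q(w)=O(1/n).$$

Let $\delta=n^{-1/4}$. By (11) and Markov's inequality, $Q(w)\le(1+\delta)\gamma r^{sdp}$ with probability at least $\delta/2$. By Chebyshev's inequality, both means $E_nw^d$ are within $\delta$ of 1, except with probability $O(n^{-1/2})$.

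For large $n$, both events occur with probability at least $\delta/4$. In that case the weights $w^d/E_nw^d$ are feasible, and

$$r(D)\le(1+\delta)(1-\delta)^{-2}\gamma\,r^{sdp}.$$

All $n$ runs fail with probability at most $\exp(-n^{3/4}/4)$. On that event the independent completely randomized candidate has expected risk at most $1+2\lambda$. This proves the bound. □

**Remark:** The inequality $r^{sdp}\le\min r$ holds for every $K$. An experimenter who prefers a search heuristic can use it to bound how far her assignment is from optimal. She can also start a descent from the output of the design, which preserves the guarantee.

## 6. THE BEST POSSIBLE GUARANTEES

Our lower bounds rest on two lemmas. The first provides subspaces in which vectors with large coordinates are hard to find. It is proved in appendix A.

**Lemma 3 (Hard subspaces)** *For each $\eta\in(0,1)$ there are an integer $L$ and a polynomial-time map with the following properties. It sends a Boolean formula to a finite set $V$ and a rational subspace $\mathcal C$ of families $c=(c_v)_{v\in V}$, with $c_v\in\mathbb R^L$.*

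1. *If the formula is satisfiable, there is a $c\in\mathcal C$ for which every $c_v$ is a standard basis vector.*
2. *Otherwise, for every $c\in\mathcal C$, at most a share $\eta$ of the indices $v$ satisfy both $|c_v|\le1/\eta$ and $|c_v|_\infty\ge\eta$.*

The second lemma shows that no normal perturbation of the weights does better than the one used in section 5.

**Lemma 4 (Normal weights)** *If $(Z_0,Z_1)$ is jointly normal with mean zero, then*

$$E\,\ell_\lambda(1+Z_0,1+Z_1)\ge\gamma(\lambda).$$

**Proof:** Let $s_0,s_1$ be the standard deviations and $\rho$ the correlation, taken to be zero if $s_0s_1=0$. Put

$$a=s_0s_1(1+\rho)/2,\qquad b=s_0s_1(1-\rho)/2.$$

Then $Z_0Z_1$ has the distribution of $ag_1^2-bg_2^2$. For the quadratic part of $\ell_\lambda$,

$$\tfrac14\sum_dE(1+Z_d)^2\ge\tfrac12(1+s_0s_1)=\tfrac12(1+a+b).$$

The pair $(Z_0,Z_1)$ has the same distribution as its negative. The triangle inequality therefore gives

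$$E|(1+Z_0)(1+Z_1)|\ge E|1+Z_0Z_1|.$$

Combining these bounds, and applying lemma 2 conditionally on $g_1$, we get

$$E\,\ell_\lambda(1+Z_0,1+Z_1)\ge E\,\psi(1+ag_1^2,\,b)\ge\gamma\,(1+a)\ge\gamma.\qquad\square$$

**Theorem 3 (Hardness with bounded signal)** *Under assumption 1, fix $\lambda>0$ and $\varepsilon>0$. Among instances with $K_{ii}\le\lambda$ for all $i$, it is NP-hard to distinguish the following two cases.*

1. *Some assignment with equal arms has $r=r^+=r^{dm}=1$.*
2. *Every assignment has $r\ge\gamma(\lambda)-\varepsilon$ and $r^{dm}\ge r^+\ge1+\lambda-\varepsilon$.*

**Proof:** The function $\gamma$ is continuous. Choose a positive rational $\nu<\lambda$ with $\nu\ge\lambda-\varepsilon/2$ and $\gamma(\nu)\ge\gamma(\lambda)-\varepsilon/2$. Let $M$ be a large integer, and apply lemma 3 with $\eta=1/M$.

Take strata $(v,x)\in V\times\{\pm1\}^L$, all of the same size $k\ge M/(\lambda-\nu)$. Set $\nu_S=\nu$ and

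$$\mathcal U=\{(v,x)\mapsto c_v'x:\ c\in\mathcal C\}.$$

Define $K$ by (3), and take $C=K$ and $\sigma^2=1/2$. By lemma 1, $K_{ii}\le\lambda$. For fixed $M$, the construction takes polynomial time.

If the formula is satisfiable, $\mathcal U$ contains a vector of signs $z$. It sums to zero and has $Kz=0$, which gives case 1.

We claim that for $M$ large enough, depending only on $\nu$ and $\varepsilon$, every unsatisfiable formula gives

$$\min r\ge\gamma(\nu)-\varepsilon/2,\qquad\min r^+\ge1+\nu-\varepsilon/2. \tag{12}$$

Suppose not. Then there are a sequence $M\to\infty$, unsatisfiable formulas, and feasible weights that all violate the same one of these two inequalities. In particular, $Q(w)\le1+\nu$.

Write $U^d=c_v^{d\prime}x$, and regard $(v,x)$ as uniformly random. By (4),

$$E_n(W^d-1-U^d)^2\to0. \tag{13}$$

Since $U^d$ is a projection of $W^d$,

$$E_n|c_v^d|^2=E_n(U^d)^2\le E_n(W^d)^2\le4(1+\nu).$$

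Lemma 3 and Markov's inequality now give

$$\Pr\big(|c_v^d|_\infty\ge\eta\big)\le\eta+4(1+\nu)\eta^2\to0.$$

Let $\Gamma_v$ be the $2\times2$ Gram matrix of $c_v^0$ and $c_v^1$. These random matrices are tight. Along a subsequence, they converge in distribution to some $\Gamma$.

Given $v$, the characteristic function of $(U^0,U^1)$ at $\tau$ is $\prod_l\cos a_l$, where $a=\tau_0c_v^0+\tau_1c_v^1$. Comparing the factors one at a time,

$$\Big|\prod_l\cos a_l-e^{-|a|^2/2}\Big|=O\Big(\sum_la_l^4\Big)=O\big(|a|_\infty^2|a|^2\big).$$

The constant does not depend on $L$, and the right side tends to zero in probability. Also $|a|^2=\tau'\Gamma_v\tau$. By bounded convergence and (13),

$$(W^0,W^1)\ \to^d\ (1+Z_0,\,1+Z_1),\qquad Z\mid\Gamma\sim N(0,\Gamma).$$

The function $\ell_\nu$ is continuous and nonnegative. So (4), together with lemma 4 applied conditionally on $\Gamma$, implies

$$\liminf Q(w)\ \ge\ E\,\ell_\nu(1+Z_0,1+Z_1)\ \ge\ \gamma(\nu).$$

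If the weights are nonnegative, then so are the limits $1+Z_d$. A nondegenerate normal variable is unbounded below, so this forces $\Gamma=0$ almost surely. In that case $\liminf Q(w)\ge\ell_\nu(1,1)=1+\nu$.

Either way we have a contradiction. This proves (12), and with it case 2. □

**Corollary 1 (Exact thresholds)** *Under assumption 1, if NP ≠ RP, the smallest guarantees of polynomial-time procedures are as follows.*

| Instances | Risk function | Best guarantee | Attained by |
|---|---|---|---|
| Suggested prior | $r$ | $1+\lambda$ | complete randomization |
| Bounded signal | $r^{dm}$ or $r^+$ | $1+\lambda$ | complete randomization |
| Bounded signal | $r$ | $\gamma(\lambda)$ | the design of section 5 |

**Proof:** Proposition 1 and theorem 2 show that these values are attained.

Suppose that some procedure has a guarantee below the tabulated value $\rho$. Choose $\rho'<\rho''$ strictly between its guarantee and $\rho$. Use the instances of theorem 1, or those of theorem 3 with $\varepsilon<\rho-\rho''$. They can be made as large as needed by increasing $m$ or $k$.

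On instances of the first kind, the expected risk of the output is at most $\rho'$. With probability at least $1-\rho'/\rho''$, its risk is then at most $\rho''$. On instances of the second kind, every assignment has risk above $\rho''$ by a fixed margin.

The risk of a given assignment can be approximated in polynomial time, since it is the value of a strongly convex quadratic program. Repeating the procedure thus decides an NP-complete problem with one-sided error, so NP = RP. □

**Remark:** The improvement in the last row covers a share

$$\frac{1+\lambda-\gamma(\lambda)}{\lambda}=\frac{\Pr(\chi_1^2>t)}{\Pr(\chi_3^2>t)}=\frac1{E[g^2\mid g^2>t]}$$

of the distance from $1+\lambda$ to 1. This share increases with $R^2$, toward approximately 0.248. It is always less than one quarter.

| $R^2$ | $1+\lambda$ | $\gamma(\lambda)$ | Share |
|---|---|---|---|
| 0.2 | 1.125 | 1.11 | 12% |
| 0.5 | 1.5 | 1.41 | 17% |
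| 0.8 | 3 | 2.57 | 22% |

### 6.1. *Discussion in the context of the literature*

Banerjee et al. (2020), Kallus (2021) and Harshaw et al. (2024) defend randomization on grounds of *robustness*. Our experimenter has no doubts about her prior and is limited only by computing time. The results are closer to Rubin's (1978) appeal to simplicity. They have the form of Håstad's (2001) theorems that a random assignment has the best guarantee for certain constraint satisfaction problems. They do not make randomization strictly preferable, since the bound of proposition 1 can also be met deterministically by the method of conditional expectations.

Earlier *hardness* results concern signed sums with fixed weights. Charikar et al. (2011) use set splitting to separate zero discrepancy from discrepancy of the order of $\sqrt n$. Rao and Zhang (2024) prove hardness for a covariance criterion of randomized designs. Arora et al. (2005) show that the advantage of a quadratic form over its mean under random signs is hard to approximate, which is the closest antecedent of our statement about $r^{dm}$. With the Bayes estimator, the weights are optimized together with the assignment and can repair imbalance. We know of no earlier sharp threshold for that problem with heterogeneous effects.

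Earlier *algorithms* based on semidefinite or Gaussian relaxations of design problems include Bhat et al. (2020), Guo et al. (2025) and Thiyageswaran et al. (2026). The idea of following a normal draw by independent rounding is due to Feige and Langberg (2006), and is also used by Charikar and Wirth (2004). Section 5 applies it to the estimator's weights, with Neyman allocation as the rounding rule. Matching such an algorithm through smooth label cover and a central limit theorem follows the strategy of Guruswami et al. (2016) and Briët et al. (2017).

## 7. CONCLUSION

The existence of a better assignment does not imply that an experimenter can find one. Unless NP = RP, no efficient procedure has a better worst-case guarantee than complete randomization under Kasy's suggested prior. With bounded signal, the best guarantee is $1+\lambda$ for nonnegative weights and $\gamma(\lambda)$ for the Bayes estimator.

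These conclusions are compatible with the gains that heuristics achieve in particular samples. Our hard instances are highly structured and have prior covariance of nearly full rank. We have not determined the best guarantee for a fixed number of covariates, or for typical random samples. In any given application, comparing the risk attained with $r^{sdp}$ bounds how much remains to be gained.

## APPENDIX A: PROOF OF LEMMA 3

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). See Feige (1998) for the regularity of the graph.

*For every $\zeta>0$ there are an integer $q$ and a polynomial-time map from Boolean formulas to bipartite multigraphs with these properties. All left vertices have the same degree, and each edge $e$ carries a map $\pi_e:\{1,\dots,q\}\to\{1,\dots,q\}$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the left label to the right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a share $\zeta$ of them.*

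Choose $\zeta<\eta^5/8$, and then an integer $J\ge(16q^2/\eta^4)^2$.

We first apply the smoothing device of Khot (2002). Let $V$ be the set of $J$-tuples of left vertices. For each position $j$ and each original edge $e$ at the $j$th entry, join the tuple to the tuple obtained by replacing that entry with the right endpoint of $e$. Labels are now $J$-tuples, so $L=q^J$. The map on the new edge applies $\pi_e$ in position $j$ and leaves the other positions unchanged.

A labeling that satisfies all original edges extends coordinatewise. In the unsatisfiable case the bound $\zeta$ persists, because fixing $j$ and the other entries recovers the original instance. Each new map has fibers of size at most $q$. Two distinct labels have the same image on at most a share $1/J$ of the edges at any $v\in V$.

For $c_v\in\mathbb R^L$ and an edge $(v,v')$, sum the entries of $c_v$ over each fiber of the edge's map. Let $\mathcal C$ consist of the families for which the resulting vector depends only on $v'$, and call that vector $c_{v'}$. These are rational linear conditions. The indicator vectors of a labeling that satisfies all edges obey them, which proves claim 1.

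For claim 2, call $v$ *peaked* if $|c_v|\le1/\eta$ and $|c_v|_\infty\ge\eta$. Suppose that more than a share $\eta$ of $V$ is peaked. For such a $v$, the set

$$A_v=\{l:|c_{v,l}|\ge\eta/(4q)\}$$

has at most $16q^2/\eta^4$ elements. By a union bound over its pairs, at least half of the edges at $v$ have a map that is injective on $A_v$.

Consider such an edge $(v,v')$. Each fiber contains at most one element of $A_v$, and its remaining entries contribute at most $\eta/4$ in absolute value. Put

$$B_{v'}=\{l:|c_{v',l}|\ge3\eta/4\}.$$

The image of a label that maximizes $|c_{v,l}|$ lies in $B_{v'}$. Every element of $B_{v'}$ is the image of a label with $|c_{v,l}|\ge\eta/2$. Hence $B_{v'}$ has at most $4/\eta^4$ elements.

Give each peaked $v$ a maximizing label. Give each $v'$ a uniformly random label from $B_{v'}$ when that set is nonempty, and label all other vertices arbitrarily. The expected share of satisfied edges is at least

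$$\eta\cdot\frac12\cdot\frac{\eta^4}4>\zeta .$$

This is impossible for an unsatisfiable formula. □
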